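# Fixed Datasets Make a Gradient Aggregation Agent Memorize Its Validation Set at the Shannon Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient Aggregation Agent (GAA) of Pan et al. assigns credits to $n$ workers and is rewarded for lowering the loss on a small validation set. Its actions are confined to a simplex in order to regularize it. We ask how much this restriction protects the validation set when every worker merely computes least-squares gradients on a dataset fixed in advance.

In the worst case, fixing the datasets gives no protection. Consider Gaussian regression with optimal loss $1/2$ and $S$ validation samples, and let the agent select one worker in each of $t$ rounds. We construct datasets on which the optimal policy approaches validation loss $\frac12n^{-2t/S}$ and true loss $1-\frac12n^{-2t/S}$. The first value is Shannon's distortion–rate limit, which no adaptive gradient attack can beat without seeing the validation set. For $n=2$, one poisoned dataset suffices.

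We also show that two fixed datasets defeat the greedy policy, and that two datasets with small gradients let the agent reach a whole ball of dimension $t^{1-o(1)}$. On the positive side, $O(\log^2t\log n)$ samples protect every policy when the datasets have both nearly equal covariances and bounded label errors.

## 1 Introduction

Several defenses survive a Byzantine majority by scoring gradients on a trusted dataset [1–4]. GAA [1] treats this scoring as a reinforcement learning problem. In each round it chooses a convex combination of the submitted gradients, and its reward is the loss decrease on a *quasi-validation set*. Pan et al. report good performance with fewer than ten samples in this set.

Reusing a small set is dangerous when fresh random directions are on offer, since the agent can accumulate those that fit the validation noise [5]. Workers with fixed least-squares losses appear to have no such supply. They are deterministic and keep no state. With constant credits, two of them produce only a one-parameter family of trained models.

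However, GAA changes its credits over time. This raises the following question: *how much of the validation set can an agent memorize just by scheduling a few fixed datasets?*

**Our Work.** We show that it can memorize as much as information theory allows. Gradient steps on different datasets do not commute, so the model records the order of the recent credits. Suitable datasets turn this record into a new direction at every round.

**Contributions.** We make the following contributions.

- We determine the exact worst-case memorization rate of fixed datasets. It equals that of arbitrary gradient attacks (Theorem 1).
- We show that foresight is unnecessary. Under the greedy policy, the excess loss can grow linearly in $t/S$ (Theorem 2).
- We obtain a nearly linear rate with isotropic data, small gradients and the full simplex of actions (Theorem 3 and Corollary 1).
- We give a dimension-free guarantee for all policies under two conditions, neither of which can be dropped (Theorem 4).

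## 2 Background and Preliminaries

**Learning Task.** A sample has features $u\sim N(0,\Sigma)$ in $\mathbb R^d$, with $0\preceq\Sigma\preceq I$. Its label is $\langle u,\theta^*\rangle+\xi$, with independent noise $\xi\sim N(0,1)$. Under half the squared error, the true loss is
$$f(\theta)=\tfrac12+\tfrac12\Delta(\theta)^2,\qquad \Delta(\theta)=|\Sigma^{1/2}(\theta-\theta^*)|.$$
Here $|\cdot|$ is the Euclidean or operator norm. We write $f_B$ for the empirical loss on the quasi-validation set $B$, which has size $S$. Logarithms are natural, and $C$ denotes a constant that may change between occurrences.

**Distributed Learning with GAA.** In round $r$ the agent receives gradients $V_1^r,\dots,V_n^r$ and chooses credits $\alpha_r$ in the simplex. With the learning rate normalized to one,
$$\theta_{r+1}=\theta_r-\sum_i\alpha_r^iV_i^r .$$
The reward is $f_B(\theta_r)-f_B(\theta_{r+1})$.

**Definition 1 (Schedule).** A *schedule* is a sequence $\alpha_0,\dots,\alpha_{t-1}$. It is a *selection schedule* if each round gives all credit to one worker.

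**Definition 2 (Optimal and Greedy).** A schedule is *optimal* in a class if it maximizes the total reward, that is, minimizes $f_B(\theta_t)$. The *greedy policy* always selects the worker with the largest immediate reward.

These correspond to discount factor one and to episode length one in [1].

## 3 Security Settings

### 3.1 Threat Model

The adversary supplies datasets before training and takes no further action.

**Definition 3 (Fixed-Data Worker).** A *fixed-data worker* always submits $A_i(\theta-\varphi_i)$, where $0\preceq A_i\preceq I$ and $\varphi_i$ are chosen independently of $B$.

This is the least-squares gradient on a dataset with second moment $A_i$ and labels generated by $\varphi_i$. The *offset* of the workers is $\max_i\Delta(\varphi_i)$. They are *$\eta$-similar* if $(1-\eta)\Sigma\preceq A_i\preceq(1+\eta)\Sigma$ for all $i$.

### 3.2 Previous Bounds

The boosting attack of Blum and Hardt [5] overfits a holdout set by an amount that grows with the number of freshly generated submissions. In the other direction, Shannon's converse [6] and description-length arguments [7] limit every attack. The following proposition adapts these known arguments to our setting.

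**Proposition 1.** *Under the assumptions of §4.1.1, let the Byzantine workers be arbitrary, randomized and adaptive to past credits.*

*(a) Let $S\to\infty$ with $t/S\to\tau$, and put $D=n^{-2\tau}$. With probability tending to one, every selection schedule satisfies*
$$2f_B(\theta_t)\ge D\Big(\log v+\frac1v\Big)-o(1),\qquad v=D+\Delta(\theta_t)^2 .$$

*(b) If the agent has $a$ actions, including the vertices, an optimal schedule satisfies*
$$\mathbb E\min\{1,\Delta(\theta_t)^2\}\le \frac{10\,t\log a}{S}.$$
*For the best constant schedule, the factor $t$ can be removed.*

Note that $\log v+1/v\ge1$, with equality only at $v=1$. Hence the validation loss cannot fall below $D/2$, and approaching $D/2$ forces $\Delta^2$ to approach $1-D$.

## 4 Memorization with Fixed Datasets

### 4.1 Overview

**4.1.1 Security Assumptions.** Our attacks work under the following assumptions, all favorable to the defender.

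**Assumption 1.** The set $B$ is sampled i.i.d. from the true distribution. Workers learn about it only through the credits.

**Assumption 2.** Worker 1 is benign and submits the exact gradient $\nabla f$.

**Assumption 3.** Training starts at $\theta_0=\theta^*$, so all excess loss is caused by the agent's choices.

**4.1.2 Methodology Overview.** We split the parameters into a *register* $x$ and a *memory* $y$. The Hessians act on the register without commuting, so $x$ encodes the recent credits. A weak coupling reads this code as an address and adds a small amount to the addressed memory coordinate.

Least-squares Hessians are symmetric and positive semidefinite. The register therefore loses amplitude whenever it moves, and the memory acts back on it. For Theorems 1 and 2 we overcome both effects with large labels. For Theorem 3 we build a register that loses almost no amplitude.

Table 1: Summary of the results.

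| Similar covariances | Bounded offset | Samples needed to protect all schedules |
|---|---|---|
| yes | no | at least order $t$ (Theorem 1) |
| no | yes | at least $t^{1-o(1)}$ (Theorem 3) |
| yes | yes | $O(\log^2t\log n)$ (Theorem 4) |

### 4.2 Analytical Results

All proofs are in Appendix A.

**4.2.1 The Exact Rate.**

**Theorem 1.** *Fix $n\ge2$ and $\tau,\varepsilon>0$, and let $t=\lfloor\tau S\rfloor$. For every $\eta\in(0,\frac12]$, possibly depending on $S$, there are a task and $n-1$ $\eta$-similar fixed-data workers with the following property. With probability tending to one as $S\to\infty$, every optimal selection schedule satisfies*
$$\Big|f_B(\theta_t)-\tfrac12n^{-2\tau}\Big|\le\varepsilon,\qquad \Big|f(\theta_t)-\big(1-\tfrac12n^{-2\tau}\big)\Big|\le\varepsilon .$$
*Only one worker has $\varphi_i\ne\theta^*$. The dimension is at most $S^C$ and the offset is at most $S^{C\log(1/\eta)}$, where $C=C(n,\tau,\varepsilon)$.*

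Intuitively, each selection carries $\log n$ nats, and almost all of them are spent on encoding the validation noise. The true loss rises by as much as the validation loss falls. The number of samples needed thus grows linearly with the number of rounds, even with a single poisoned dataset.

**4.2.2 The Greedy Policy.**

**Theorem 2.** *Fix $\kappa\in(0,\frac1{20}]$, and let $S\to\infty$ with $S\le t\le e^{\sqrt S}$. There are a task and two fixed-data workers, with $d$ and $|\varphi_i-\theta^*|$ at most $t^C$, such that the following holds with probability at least $1-17\kappa-o(1)$. The greedy policy never selects the benign worker, it keeps $f_B(\theta_r)<f_B(\theta^*)$ for all $1\le r\le t$, and*
$$\Delta(\theta_t)^2=(1+o(1))\,\kappa^2t/S .$$

Every iterate therefore looks better than the true optimum while the true loss keeps growing. A detector that flags the lowest credit, as in [1], finds the benign worker at the bottom in every round.

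**4.2.3 Small Gradients.**

**Theorem 3.** *For every $K\ge16$ there are $d\le K(\log K)^C$ and a $K$-dimensional subspace $Y\subset\mathbb R^d$ with the following property. For each $\varepsilon\in(0,\frac12]$ there are two fixed-data workers with $|\varphi_i-\theta^*|\le\varepsilon$ such that, for every $y^\circ$ in the unit ball of $Y$, a selection schedule using only these two ends within $\varepsilon$ of $\theta^*+y^\circ$. It stays within distance $2$ of $\theta^*$ and has length at most*
$$K\varepsilon^{-C}(\log K)^{C\log\log K}.$$

A volume comparison shows that at least $K-1$ rounds are necessary.

**Corollary 1.** *Let $s=\min\{t,S\}$ be sufficiently large. There are a task with $\Sigma=I$ and two fixed-data workers of offset at most $\sqrt{s/S}$ such that, with probability at least $0.9$, every optimal schedule satisfies*
$$\Delta(\theta_t)^2\ge\frac sS\,(\log s)^{-C\log\log s}.$$
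*This holds for every closed action set between the vertices and the full simplex.*

For a fixed finite action set, this matches Proposition 1(b) up to a factor $s^{o(1)}$. At every $\theta$, the submitted gradients exceed the benign gradient in norm by at most the offset.

**4.2.4 When a Small Set Is Enough.**

**Theorem 4.** *Let $H=1+\log t$. Suppose that all $n\ge2$ workers are fixed-data and $\frac1{2H}$-similar, with offset at most $L$. For any fixed start with $\Delta(\theta_0)\le L$,*
$$\mathbb E\sup\Big|\sqrt{f_B(\theta_r)}-\sqrt{f(\theta_r)}\Big|\le C\,\frac{1+HL\sqrt{\log n}}{\sqrt S},$$
*where the supremum is over all schedules in the full simplex and all $r\le t$.*

The bound depends on neither the dimension nor the condition number. Theorem 1 shows that similarity alone does not give such a guarantee, and Corollary 1 shows that a bounded offset alone does not.

## 5 Discussion

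**On the Threat Model.** Our workers execute the protocol correctly. Verifying their computations, or making them commit to their datasets, would not remove the effect. Theorem 4 identifies properties of the data that would.

**On the Action Space.** The exact limits in Theorem 1 concern selection. Allowing the full simplex can only lower the optimal validation loss further. Corollary 1 and Theorem 4 cover the simplex directly.

**Limitations and Future Directions.** Our datasets are worst-case constructions in high dimension. Theorem 1 uses the undiscounted reward, and its intermediate losses are large. We analyze exact reward maximizers and make no claim about the particular network trained in [1]. Two questions remain open: the precise lower-order factor in Corollary 1, and the rate for a bounded offset with constant $\eta$.

## 6 More Related Work

**Poisoning and Scheduling.** Farhadkhani et al. [8] relate data poisoning to gradient attacks in personalized federated learning. Shumailov et al. [9] study attackers who control the order of the data, whereas here the defender chooses the order. Das et al. [10] analyze how the lookahead horizon affects the convergence of mixture weights. We know of no earlier bound on how much fixed datasets let a schedule memorize.

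**Techniques from Other Contexts.** Lemma 1 uses the Fock-space operators of free probability. The proof of Theorem 1 uses synchronization markers in the style of Gilbert [11] and the successive encoder of Venkataramanan et al. [12]. The ideal process in Theorem 2 is a sequential boosting attack [5].

Lemma 3 builds on the divergent products of projections of Paszkiewicz and Kopecká [13]. We take from them slow rotation, perturbed intersections and the encoding of a chain by powers. We add a binary coding step, because a separate time scale for every projection would make the words too long.

## 7 Conclusion

Restricting an agent to a few fixed datasets does not limit how fast it can memorize its validation set. In the worst case the rate is the information-theoretic maximum. A small set is safe for every policy when the datasets are close to the true distribution in both covariance and labels.

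## A Proofs

For vectors in $\mathbb R^S$ we write $\|\cdot\|=|\cdot|/\sqrt S$. From now on $\xi\in\mathbb R^S$ is the vector of validation noise.

### A.1 Proof of Proposition 1

Fix the workers' randomness. With $a$ actions, there are at most $a^t$ possible final models, and this set is independent of $B$.

(a) For fixed $\theta$, the vector of prediction errors $\langle u_j,\theta-\theta^*\rangle$ is $N(0,\Delta^2I)$ and independent of $\xi$. Integrating over it gives
$$\mathbb E\exp\Big(\frac S2\Big[\log\frac vD+\frac{\|\xi\|^2}v-\frac{2f_B(\theta)}D\Big]\Big)=1 .$$
With probability at least $1-1/S$, this exponential is at most $Sn^t$ for all final models. Take logarithms, and use $\|\xi\|\to1$ and $v\ge D$.

(b) Let $Z(\theta)=f_B(\theta)-f_B(\theta^*)$. Integrating first over $\xi$ gives $\mathbb Ee^{-SZ/2}=(1+\Delta^2/4)^{-S/2}$. By Jensen's inequality,
$$\mathbb E\max_\theta\big[\log(1+\Delta^2/4)-Z\big]\le 2t\log a/S .$$
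An optimal schedule has $Z\le0$, because the benign worker keeps the model at $\theta^*$. Finally, $\min\{1,x\}\le5\log(1+x/4)$. For constant schedules there are only $a$ final models. ∎

### A.2 Reading the Recent Credits

For a word $w=w_1\cdots w_j$, write $T_w=T_{w_j}\cdots T_{w_1}$.

**Lemma 1.** *Let $k\ge1$ and $0<\nu\le(25n)^{-4}$. On a space of dimension at most $n^{2k+1}$ there are matrices $\nu I\preceq T_i\preceq5\nu I$ for $i\in[n]$, a unit vector $\Omega$, and a linear map $\Phi$ into $\mathbb R^{[n]^k}$ with $|\Phi|\le\nu^{-3k/2}$, such that for every set $W$ of words of distinct lengths,*
$$\Big|\Phi\sum_{w\in W}T_w\Omega-\sum_{w\in W,\ |w|=k}e_w\Big|\le\nu^{k/2}.$$

*Proof.* Take an orthonormal basis $e_w$ indexed by words of length at most $2k$, and let $\Omega=e_\emptyset$. Put $\ell_ie_w=e_{wi}$, or $0$ if $|w|=2k$, and set $T_i=\nu(3I+\ell_i+\ell_i^*)$.

For $|w|\le2k$, the vector $\nu^{-|w|}T_w\Omega$ is $e_w$ plus terms of smaller length. Hence there is a linear map $M$ sending each such vector to $e_w$. It satisfies $MT_i=\nu\ell_iM$ on the span of the words shorter than $2k$.

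The identity $e_{wi}=(T_i/\nu-3I)e_w-\ell_i^*e_w$ now gives $|Me_w|\le5^{|w|}$ by induction. Bounding by the Frobenius norm, $|M|\le(25n^2)^k\le\nu^{-k/2}$.

Let $\Phi$ be $\nu^{-k}M$ followed by restriction to the words of length $k$. Words of length at most $2k$ contribute no error. Longer words contribute at most
$$|\Phi|\sum_{j>2k}(5\nu)^j\le(625n^2\nu)^k\le\nu^{k/2}.\qquad∎$$

**Lemma 2.** *Take $T_i$ from Lemma 1, maps $J_i$ with $|J_i|\le\nu^{-2k}$, vectors $s_i$ with $|s_i|\le1$, and $\nu^k\le\omega\le\frac12$. Put $\delta=\nu^{5k}$, and let worker $i$ submit*
$$A_i\binom xy-\binom{s_i/\delta}0,\qquad A_i=\begin{pmatrix}I-T_i&-\delta J_i^*\\-\delta J_i&\omega I\end{pmatrix}.$$
*These are fixed-data workers with $|\varphi_i|\le2/(\omega\delta)$ and $(1-13\nu)A_1\preceq A_i\preceq(1+13\nu)A_1$. Start at $(z_0/\delta,0)$ with $|z_0|\le2$. For any $t$ selections, the model stays within $2\nu^kt^2$ of $(z/\delta,y)$, where $(z,y)$ follows the ideal updates*
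$$z\leftarrow T_iz+s_i,\qquad y\leftarrow(1-\omega)y+J_iz,$$
*performed simultaneously.*

*Proof.* The off-diagonal part of $A_i$ has norm at most $\nu^{3k}\le\nu\omega/2$. So $A_i\preceq I$, and $A_i$ lies between $(1\pm6\nu)\operatorname{diag}(I,\omega I)$. This gives the first claims.

The ideal trajectory has $|z|\le2$ and $|y|\le2t\nu^{-2k}$. It obeys the true update up to the term $\delta J_i^*y$, which has norm at most $2t\nu^k$. True updates are nonexpansive, so these errors at most add. ∎

With probability at least $1-1/S$, the empirical second moment of the features has trace at most $Sd$. On this event,
$$\sqrt{2f_B}\text{ is }\sqrt{Sd}\text{-Lipschitz}.\tag{1}$$
Below, $d\le2n^{2k+1}$ and $k\ge10\log S$. An error of $O(t^3\nu^{k/2})$ in the model therefore changes $\sqrt{2f_B}$ by $O(t^3\sqrt S\,625^{-k})$.

### A.3 Proof of Theorem 1

Fix constants $b>1$ and $C_0\ge10$. Put
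$$\nu=\min\{\eta/13,(25n)^{-4}\},\qquad g=\lceil\sqrt{C_0\log S}\,\rceil,\qquad k=g^2+g+1 .$$

**Codewords.** Let $\mathcal C$ consist of the words
$$2^g\,1\,v_1\,1\,v_2\,1\cdots v_g\,1,\qquad v_j\in[n]^{g-1},$$
where $2^g$ is a run of $g$ letters $2$. They have length $k$. In a concatenation of codewords padded with 1s, such a run occurs only at the start of a codeword. So the last $k$ letters form a codeword only at block boundaries.

Let $M=\lfloor t/k\rfloor-12$. Choose disjoint subsets $\mathcal C_0,\dots,\mathcal C_{M-1}$ of $\mathcal C$, each of size $N=\lfloor n^{g(g-1)}/M\rfloor$. Then
$$M\log N\ge(1-o(1))\,t(\log n-1/C_0).$$
Define $h$, $q$ and $\omega$ by
$$h=\frac{2\log N}{b^4S},\qquad q=\sqrt{1-h}=(1-\omega)^k .$$
Note that $h\to0$ and $\omega=\Theta(1/S)$.

**Workers.** Apply Lemma 2 with $s_2=T_2\Omega$, all other $s_i=0$, and $z_0=0$. Let every $J_i$ be $\sqrt{h/\omega}\,(1-\omega)^{1-12k}\Phi$ followed by restriction to $\mathcal C$. The scalar factor is $O(\sqrt k)$, so the lemma applies. Set $\Sigma=A_1$ and $\theta^*=0$. Worker 1 is then benign, and the claims on similarity, dimension and offset hold.

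Consider a schedule consisting of some 1s, codewords $w_{M-1},\dots,w_0$, and $12k$ final 1s. The ideal register $z$ is the sum of $T_w\Omega$ over the suffixes $w$ of the history that begin with 2. By Lemma 1, each codeword is written to the memory once, in the round after it ends. The final 1s leave $|z|/\delta\le2(5\nu)^{12k}\nu^{-5k}\le2\nu^k$. Thus $\theta_t$ is within $O(t^3\nu^{k/2})$ of
$$\Big(0,\ \sqrt{h/\omega}\,\sum_{j<M}q^je_{w_j}\Big).\tag{2}$$

**Encoding the noise.** The memory block of $\Sigma$ is $\omega I$. So the validation column of feature $w$ is $\sqrt\omega\,a_w$, where the $a_w\sim N(0,I_S)$ are independent of each other and of $\xi$. With probability tending to one, $\|\xi\|\le b$ and $\|a_w\|\le b$ for all $w$.

Put $R_0=\xi$. Choose $w_j\in\mathcal C_j$ to maximize $\langle a_w,R_j\rangle$, and set $R_{j+1}=R_j-\sqrt h\,q^ja_{w_j}$. Given the earlier stages, the numbers $\langle a_w,R_j\rangle/|R_j|$ are $N$ independent standard Gaussians. Their maximum is at least $\sqrt{2\log N}/b=b\sqrt{hS}$, except with probability $\exp(-N^{\Omega(1)})$. Hence, with probability tending to one, for all $j$,
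$$\|R_{j+1}\|^2\le\|R_j\|^2-2bhq^j\|R_j\|+b^2hq^{2j}.$$
The right side is convex in $\|R_j\|$, and is at most $b^2q^{2j+2}$ at both $0$ and $bq^j$. By induction, $\|R_M\|^2\le b^2e^{-hM}$.

The vector $R_M$ is the validation residual of (2). By (1), an optimal schedule therefore has
$$2f_B(\theta_t)\le b^2\exp\big(-2\tau(\log n-1/C_0)/b^4\big)+o(1).$$
For $b$ near 1 and $C_0$ large, this is arbitrarily close to $n^{-2\tau}$. Proposition 1(a) gives the matching lower bound and forces $\Delta(\theta_t)^2$ to be arbitrarily close to $1-n^{-2\tau}$. ∎

### A.4 Proof of Theorem 2

Label the two fixed-data workers $+$ and $-$. Apply Lemmas 1 and 2 to this two-letter alphabet, with
$$\nu=50^{-4},\quad k=\lceil10\log t\rceil,\quad\omega=\nu^k,\quad s_\pm=\Omega,\quad J_\pm=\pm\kappa\Phi/\sqrt S .$$
Let $z_0$ be the sum of $T_w\Omega$ over all suffixes, including the empty one, of a uniformly random word of length $k$. This word can be fixed afterwards by averaging. Let $\Sigma$ be the projection onto the memory, and let $\theta^*=(z_0/\delta,0)$.

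The benign worker always offers the residual $\xi$. Up to errors of at most $t^{-20}$ in the loss, by (1), the other two offer $R\mp\kappa a_w/\sqrt S$. Here $R$ is the current residual, and $a_w$ is the feature column indexed by the last $k$ letters.

Consider the ideal process that draws a fresh column $a_r$ in each round and takes the better sign. The numbers $g_r=\langle a_r,R_r\rangle/|R_r|$ are independent standard Gaussians, so the signs are independent and fair. A window of $k$ letters repeats with probability at most $t^22^{-k}=o(1)$. Outside this event the process can be coupled to the columns $a_w$, and it ends with $|y|^2=\kappa^2t/S$. Its residual satisfies
$$\|R_{r+1}\|^2-\|R_r\|^2=\frac\kappa S\big(\kappa\|a_r\|^2-2|g_r|\,\|R_r\|\big).$$

With probability $1-o(1)$, we have $\frac12\le\|\xi\|^2\le2$ and $\|a_r\|^2\le2$ for all $r$. Every increment is then at most $2\kappa^2/S$. When $\|R_r\|\ge\frac12$, it is at most $\kappa(2\kappa-|g_r|)/S$.

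The mean of $j$ given values $|g_r|$ is at most $3\kappa$ with probability at most $(3\kappa j)^j/j!\le(9\kappa)^j$. So with probability at least $1-17\kappa-o(1)$, this mean exceeds $3\kappa$ on every initial segment and on every segment of length at least $S$. On this event,
$$\|R_r\|^2\le\|\xi\|^2-\kappa^2/S\qquad\text{for all }r\ge1.$$
Indeed, if the norm was at least $\frac12$ at all earlier times, use the initial segment. Otherwise start from the last time it was below $\frac12$, which gives $\|R_r\|^2\le\frac14+4\kappa^2$.

It remains to check that the errors change no decision. With probability $1-o(1)$, all $|g_r|\ge t^{-2}$, and the component of each $a_r$ orthogonal to $R_r$ has normalized norm at least $\frac12$. The latter gives $\|R_{r+1}\|\ge\kappa/(2\sqrt S)$. Every ideal choice thus wins by a margin of at least $t^{-5}$, so the greedy policy makes the same choices. ∎

### A.5 A Register That Keeps Its Amplitude

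**Lemma 3.** *For $p\ge2$ there are matrices $0\preceq Q_1,Q_2\preceq\frac12I$ in dimension at most $2^pp^C$, and orthonormal vectors $e,e_1,\dots,e_{2^p}\in\ker Q_1$, with the following property. For each $j$, some product of at most $p^{C\log p}$ factors $I-Q_1$ and $I-Q_2$ maps $e$ to within $0.01$ of $e_j$.*

*Proof.* All factors below are contractions, so approximation errors at most add.

*Step 1: $O(p)$ projections.* Let $X_0$ have an orthonormal basis indexed by the binary tree of depth $p$, with root $e$ and leaves $e_j$. Split the edges into four matchings, by depth parity and by left or right child. Swapping along matching $i$ is a reflection $I-2P_i$, and $p$ such swaps take the root to any leaf.

Identify $X_0$ with $X_0\otimes(1,0)\subset X_0\otimes\mathbb R^2$, and let $q=1000p$. For $s=1,\dots,q$ in turn, project onto
$$(\ker P_i\otimes\mathbb R^2)\oplus\big(\operatorname{ran}P_i\otimes(\cos\tfrac{\pi s}q,\sin\tfrac{\pi s}q)\big).$$
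On $X_0$ the product is $I-(1+\cos^q(\pi/q))P_i$, which is within $5/q$ of the reflection. So $4q$ subspaces and words of length $pq$ reach every leaf within $0.005$.

*Step 2: subspaces as intersections.* Given subspaces $F_1,\dots,F_m$ of a space $X$ and $0<\lambda\le1$, work in $X\oplus X^m$. For $I,J\subset[m]$, let $E_I$ be $X$ together with the copies indexed by $I$, and let
$$G_J=\Big\{\Big(\sum_cu_c,\ \lambda u_1,\dots,\lambda u_m\Big):u_c\in F_c,\ u_c=0\text{ for }c\notin J\Big\}.$$
Suppose $I\cap J=\{b\}$. Then $E_I\cap G_J=G_{\{b\}}$, whose projection is within $\lambda$ of the projection onto $F_b$. If $x\in G_J$ is orthogonal to $G_{\{b\}}$, then
$$|x|^2\le(m+1)\sum_{c\ne b}|u_c|^2=(m+1)\lambda^{-2}\operatorname{dist}(x,E_I)^2 .$$
Alternating between $G_J$ and $E_I$ therefore contracts the complement of $G_{\{b\}}$ by a factor $\sqrt{1-\lambda^2/(m+1)}$. After $\lceil4m/\lambda^3\rceil$ alternations, the product is within $2\lambda$ of the projection onto $F_b$.

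*Step 3: $O(\log p)$ projections.* Apply Step 2 to the $4q$ subspaces, with $I=\{b\}$ and $J=[m]$. The projection onto $E_{\{b\}}$ is a product of coordinate projections, each fixing one binary digit of the index. With $\lambda=p^{-C}$, we obtain $m'=O(\log p)$ subspaces, words of length $p^{O(1)}$, and an added error of at most $0.001$.

*Step 4: two matrices.* Apply Step 2 to these $m'$ subspaces, now with $I=\{1,\dots,b\}$ and $J=\{b,\dots,m'\}$. The words still have length $p^{O(1)}$, the added error is at most $0.001$, and the subspaces used form two chains.

For a chain $U_1\supset\dots\supset U_{m'}$, let $U_0$ be the whole space. For an integer $\rho\ge2$, put
$$Q=\sum_{j=1}^{m'}\rho^{1-2j}(P_{U_{j-1}}-P_{U_j}).$$
Checking each eigenvalue shows that $(I-Q)^{\rho^{2j}}$ is within $1/\rho$ of $P_{U_j}$. Taking $\rho=p^C$ adds an error of at most $0.001$ and gives length $p^{O(\log p)}$.

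Let $Q_1$ encode the chain of the $E_I$, and $Q_2$ that of the $G_J$. Every $E_I$ contains $X_0$, so $Q_1$ vanishes on $X_0$. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

Apply Lemma 3 with $64K\le M=2^p<128K$, and let $\ell$ bound the word lengths. Put $\mu=1/(100\ell)$, $a=\varepsilon/8$ and $\zeta=\varepsilon/(100\sqrt K)$. Take $\theta^*=0$ and $\theta=(x,y)$ with $y\in Y=\mathbb R^K$. The two workers have losses
$$f_{\rm I}=\tfrac12\langle x,Q_1x\rangle+\tfrac\mu2|x+\delta Jy|^2,\qquad f_{\rm II}=\tfrac12\langle x+ae,Q_2(x+ae)\rangle,$$
where $\delta\le1$ and $|J|\le1$ are chosen below. Their Hessians are at most $I$, and they are minimized at $0$ and $(-ae,0)$.

**The uncoupled register.** For $\delta=0$, write $x=a(z-e)$. Worker I maps $z$ to $(I-Q_1-\mu I)z+\mu e$, and worker II maps it to $(I-Q_2)z$. Both preserve $|z|\le1$.

*Cycle $j$* consists of the word for $e_j$, followed by $\lceil\mu^{-1}\log(2/\zeta)\rceil$ steps of worker I. It ends with $|z-e|\le\zeta$. Its length is at most some $\Lambda=O(\ell\log(K/\varepsilon))$.

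Start cycle $j$ at $z=e$. Let $g_j$ be the sum of $\mu(z-e)$ over its steps of worker I, with $z$ taken before each step. We claim that
$$|g_j-(e_j-e)|\le0.06.\tag{3}$$
The word contributes at most $2\mu\ell=0.02$ to the sum and ends within $0.03$ of $e_j$. The remaining steps apply the operator $\mu\sum_r(I-Q_1-\mu I)^r$ to the resulting $z-e$. This operator is a contraction, and it acts on $\ker Q_1$ as a scalar in $[1-\zeta/2,1]$. This proves (3).

Starting within $\zeta$ of $e$ changes the sum by at most $\zeta$, since each step of worker I contracts differences by $1-\mu$.

**Choosing $J$.** We use restricted invertibility [14]: a matrix $F$ with $M$ columns has at least $\lfloor|F|_{\rm Fr}^2/(4|F|^2)\rfloor$ columns that form a submatrix with least singular value at least $|F|_{\rm Fr}/(2\sqrt M)$.

By (3), the leaf coordinates of the $g_j$ form a matrix $I+E$ with $|E|_{\rm Fr}\le0.06\sqrt M$. Project away the left singular vectors of $E$ with singular value above 1, of which there are at most $0.0036M$. The resulting matrix $F$ has $|F|\le2$ and $|F|_{\rm Fr}\ge0.9\sqrt M$.

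Hence some $2K$ of the vectors $g_j$ form a matrix with least singular value at least $1/3$. Label them $g_{i,\pm}$ for $i\in[K]$. With $u_i$ the standard basis of $Y$, define $J^*g_{i,\pm}=\mp u_i/5$, and let $J^*$ vanish on their orthogonal complement. Then $|J|\le3\sqrt2/5<1$.

**Steering.** Put $\chi=\varepsilon^3/(10^5\Lambda\sqrt K)$ and $\delta=5\chi/a$. For each $i$, run the cycle $(i,\operatorname{sign}y_i^\circ)$ exactly $\lfloor|y_i^\circ|/\chi\rfloor$ times. The total length is at most
$$t_0=\Lambda\sqrt K/\chi=10^5\Lambda^2K/\varepsilon^3,$$
which is within the claimed bound.

Let $\tilde x=a(z-e)$ be the uncoupled trajectory. Let $\tilde y$ accumulate $-\mu\delta J^*\tilde x$ at each step of worker I. Each cycle adds $\pm\chi u_i$ to $\tilde y$, with error at most $5\chi\zeta$. Within a cycle, $\tilde y$ moves by at most $10\chi\Lambda$. Thus $|\tilde y|\le1+\varepsilon/4$ throughout, and $\tilde y$ ends within $\varepsilon/4$ of $y^\circ$.

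Let $m_y$ be the largest value of $|y|$ on the true trajectory. A step of worker I contracts $x-\tilde x$ by $1-\mu$ and adds at most $\mu\delta m_y$, while worker II does not increase it. So $|x-\tilde x|\le\delta m_y$, and consequently
$$|y-\tilde y|\le2t_0\delta^2m_y\le\varepsilon m_y/16 .$$
This gives $m_y\le1.2$. Since $|\tilde x|\le\varepsilon/4$ and $\delta\le\varepsilon/16$, the model stays in the ball of radius 2 and ends within $\varepsilon$ of $(0,y^\circ)$. ∎

**Proof of Corollary 1.** Let $K=\lfloor s(\log s)^{-C'\log\log s}\rfloor$, with $C'$ large. Take $d$ from Theorem 3, and put
$$\sigma=\sqrt{K/S},\qquad\Gamma=\sqrt{d/K},\qquad\varepsilon=\frac1{100\Gamma}.$$
Then $d=o(S)$, and the schedules of Theorem 3 have length at most $t$. Scale the $\varphi_i$, and hence all trajectories, by $\rho=\sigma/100$.

Write $Z(\theta)=f_B(\theta)-f_B(0)=\frac12\langle\theta,\hat\Sigma\theta\rangle-\langle\hat g,\theta\rangle$. Given the features, $\hat g\sim N(0,\hat\Sigma/S)$. Standard Gaussian concentration gives, with probability tending to one,
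$$\tfrac12I\preceq\hat\Sigma\preceq2I,\qquad|\hat g|\le2\Gamma\sigma,\qquad|P_Y\hat g|\ge\sigma/2 .$$

The agent can wait at $0$ with the benign worker and then steer toward $\rho P_Y\hat g/|P_Y\hat g|$. This achieves
$$Z\le4\rho^2-\rho\sigma/2+2\Gamma\sigma\varepsilon\rho\le-\sigma^2/250 .$$
An optimal schedule does at least as well. Since $Z(\theta)\ge-|\hat g||\theta|$, it has $|\theta_t|\ge\sigma/(500\Gamma)$. As $\Gamma^2\le(\log K)^C$, the claim follows. ∎

### A.7 Proof of Theorem 4

Write $A_i=\Sigma^{1/2}(I-E_i)\Sigma^{1/2}$ with $|E_i|\le1/(2H)$. Put $z_r=\Sigma^{1/2}(\theta_r-\theta^*)$ and $b_i=(I-E_i)\Sigma^{1/2}(\varphi_i-\theta^*)$, so that $|b_i|\le2L$. The update becomes
$$z_{r+1}-z_0=(I-\Sigma)(z_r-z_0)+\Sigma\sum_i\alpha_r^i(E_iz_r+b_i-z_0).$$

Let $\mathcal Z$ be the compact set of all $z_r$ reachable with $r\le t$. Let $\mathcal V$ be the convex hull of $0$ and the sets $E_i\mathcal Z+b_i-z_0$. Unrolling the update gives
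$$\mathcal Z\subset z_0+\sum_{j<t}\Sigma(I-\Sigma)^j\mathcal V,\qquad\sum_{j<t}|\Sigma(I-\Sigma)^j|\le\sum_{j<t}\frac1{j+1}\le H .$$
The largest norm $R$ in $\mathcal Z$ therefore satisfies $R\le L+R/2+3HL$. So $R\le8HL$, and $\mathcal V$ lies in the ball of radius $7L$.

Let $w(\mathcal Z)=\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle$ be the Gaussian width. It is additive under Minkowski sums, and $w(M\mathcal Z)\le|M|w(\mathcal Z)$ by the Sudakov–Fernique inequality. The supremum over each set generating $\mathcal V$ is a $7L$-Lipschitz function of $g$. Gaussian concentration then gives
$$w(\mathcal Z)\le Hw(\mathcal V)\le\tfrac12w(\mathcal Z)+7HL\sqrt{2\log(n+1)}.$$
Hence $w(\mathcal Z)\le CHL\sqrt{\log n}$.

Finally, $2f_B=|G(1,-z)|^2/S$ and $2f=|(1,-z)|^2$, where $G$ is a standard Gaussian matrix with $S$ rows. The matrix deviation inequality [15, Theorem 9.1.1] states that
$$\mathbb E\sup_{x\in\mathcal T}\big||Gx|-\sqrt S|x|\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle| .$$
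For $\mathcal T=\{1\}\times(-\mathcal Z)$, the last expectation is at most $1+L+2w(\mathcal Z)$. Dividing by $\sqrt S$ completes the proof. ∎
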